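# REFLECTION VERSUS PROJECTION IN THE LINE-SEARCH METHOD FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The line-search algorithm of Quoc and Muu returns to the feasible set by an arbitrary feasible quasi-nonexpansive mapping. We ask whether the choice of this mapping affects its speed. We treat strongly monotone bifunctions whose gradient in the second variable is Lipschitz and does not vanish at the solution. For fixed parameters, uniform local linear convergence holds exactly when the solution is sharp, whichever mappings are used. When the parameters may be tuned to the tolerance $\epsilon$, the choice makes an exponential difference. Suppose, for instance, that the dimension is at least two, the feasible set contains a ball passing through the solution, and the regularization parameter is small and fixed. Then, from an open set of starting points near the solution, the Euclidean projection needs $\Omega(\epsilon^{-2})$ iterations for all values of the other parameters. With suitable parameters, one explicit reflection before the projection reduces this number to $O(\log(1/\epsilon))$.

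**Key words:** Equilibrium problem, line search, quasi-nonexpansive mapping, reflection, rate of convergence.

**AMS Mathematics Subject Classification:** 65K10, 90C33.

## 1 Introduction and the Problem Statement

Given a closed convex set $K\subseteq\mathbb R^n$ and a bifunction $f$ with $f(x,x)=0$, we are concerned with the equilibrium problem

$$\text{Find } x^*\in K \text{ such that } f(x^*,y)\ge 0\quad\text{for all } y\in K. \tag{EP}$$

The line-search algorithm of Quoc and Muu [8, Algorithm 2] ends each iteration with the step $x^{k+1}=P_k(x^k-\gamma_k\sigma_kg^k)$. Here $P_k$ is any member of the class $\mathcal F(K)$ of mappings $P:\mathbb R^n\to K$ such that

$$\|P(w)-q\|\le\|w-q\|\quad\forall w\in\mathbb R^n,\ q\in K.$$

The only member named in [8] is the Euclidean projection $\pi_K$, and the analysis there treats all members alike. Our question is: *can another member of $\mathcal F(K)$ make the algorithm faster?*

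The class $\mathcal F(K)$ comes from the combined relaxation methods of Konnov [5, 6], where mappings built from reflections serve to avoid a costly projection. It also appears in [1] under the name of quasi projectors. For strongly monotone Lipschitz variational inequalities, [6] gives the upper bound $O(k^{-1/2})$ for methods of this type, and faster rates for unconstrained problems and sharp solutions. Solodov and Svaiter [9] noticed that the related method of Iusem and Svaiter [4] takes short steps near the boundary, and changed it by projecting onto the intersection of $K$ with a half-space. Other algorithms, such as the extragradient method, converge linearly on these variational inequalities [10]. We know of no lower bound valid for the whole class $\mathcal F(K)$, and of no result separating two of its members by their rates.

We obtain both for smooth strongly monotone bifunctions whose gradient does not vanish at $x^*$. Let $\theta$ be the line-search ratio and $\gamma$ the relaxation parameter.

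- On an arbitrary $K$, with fixed parameters, we bound the time needed to halve the error from above and below, for all $P_k$ at once. Sharpness turns out to be necessary for uniform local linear convergence (Theorem 3.1).
- Under a regularity hypothesis (S), and apart from runs that approach $x^*$ in special directions, $\|x^k-x^*\|^2$ is asymptotically at least $c/k$ for the projection, and at least $c(2-\gamma\theta)/k$ for arbitrary $P_k$ (Theorem 3.2).
- Under an interiority hypothesis (I), for a small regularization parameter and $\gamma\theta$ near $2$, an explicit reflecting choice of $P_k$ attains the second bound (Theorem 4.1). In the limit $\gamma\theta=2$ the auxiliary points $y^k$ converge locally at a linear rate, although $x^k$ stays away from $x^*$ (Theorem 4.2).

Section 2 contains the hypotheses, examples and basic estimates. The lower bounds are proved in Section 3 and the reflecting choice is studied in Section 4. In the last section we combine the two to obtain the exponential separation.

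## 2 Examples and Basic Estimates

**2.1. The Algorithm.** The following hypothesis is in force throughout.

**Hypothesis (A):** *$K$ has more than one point. For each $x\in K$ the function $f(x,\cdot)$ is convex and differentiable on an open convex set containing $K$. Its gradient $F(x,y)$ satisfies, on $K\times K$,*

$$\|F(x,y)-F(x',y')\|\le L\max\{\|x-x'\|,\|y-y'\|\}.$$

*Moreover $f(x,y)+f(y,x)\le-\mu\|x-y\|^2$ on $K\times K$ with $\mu>0$, and at the unique solution $x^*$ of (EP) we have $\nu:=F(x^*,x^*)\neq0$.*

Put $T(x):=F(x,x)$. With the gradient taken as the subgradient, the algorithm of [8] reads as follows.

**ALGORITHM LS.**

**Data:** $x^0\in K$, $\rho>0$, $\alpha,\theta\in(0,1)$, and $\gamma_k\in(0,2)$ with $\inf_k\gamma_k(2-\gamma_k)>0$.

**Step 1:** Compute $y^k=y(x^k)$, where
$$y(x):=\arg\min_{y\in K}\{\rho f(x,y)+\tfrac12\|y-x\|^2\}.$$
Stop if $y^k=x^k$.

**Step 2:** Let $\theta_k$ be the largest of the numbers $\theta,\theta^2,\dots$ for which $z^k=(1-\theta_k)x^k+\theta_ky^k$ satisfies
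$$\rho f(z^k,y^k)+\tfrac\alpha2\|y^k-x^k\|^2\le0.$$

**Step 3:** Choose $P_k\in\mathcal F(K)$ and set
$$g^k=T(z^k),\qquad \sigma_k=\frac{-\theta_kf(z^k,y^k)}{(1-\theta_k)\|g^k\|^2},\qquad x^{k+1}=P_k(x^k-\gamma_k\sigma_kg^k).$$

The choice of $P_k$ may depend on anything, including $x^*$. A run that stops is continued as a constant sequence.

**2.2. Examples.** Define
$$H(x):=\langle\nu,x-x^*\rangle,\qquad \psi(x):=H(x)+\|x-x^*\|^2.$$
We call $H(x)$ the height of $x$. It is nonnegative on $K$, because $x^*$ minimizes $f(x^*,\cdot)$ there. Some results use one of the following hypotheses.

**Hypothesis (S):** *There is a subspace $U\ne\{0\}$ such that $\operatorname{dist}(x^*+u,K)=O(\|u\|^2)$ for small $u\in U$, and $\operatorname{dist}(x-x^*,U)=O(\psi(x))$ for $x\in K$ near $x^*$.*

**Hypothesis (I):** *$x^*+t_0\nu\in\operatorname{int}K$ for some $t_0>0$.*

The first part of (S), applied to $\pm u$, gives $\nu\perp U$. We write $\Pi$ for the orthogonal projector onto $U$.

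**1. Smooth boundary points.** Let $n\ge2$ and let $K$ contain a ball with $x^*$ on its boundary. The centre of the ball lies in the direction $\nu$ from $x^*$. Hence (I) holds, and (S) holds with $U=\nu^\perp$. This covers $C^2$ boundaries and relative interior points of facets of full-dimensional polyhedra.

**2. Polyhedra.** Let $K$ be a polyhedron of which $x^*$ is not a vertex, and let $-\nu$ lie in the relative interior of the normal cone at $x^*$. Take for $U$ the lineality space of the tangent cone. Then $\langle\nu,\cdot\rangle$ is positive on nonzero tangent vectors orthogonal to $U$, so (S) holds. If $K$ is a box with nonempty interior, (I) holds too.

**2.3. Basic Estimates.** In all proofs we assume
$$x^*=0,\qquad \rho=1,\qquad \|\nu\|=1.$$
This is achieved by the substitution $x=x^*+\lambda\tilde x$, $\tilde f=\rho f/\lambda^2$ with $\lambda=\rho\|\nu\|$, which preserves the algorithms. It replaces $L$ and $\mu$ by
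$$\ell:=\rho L,\qquad m:=\rho\mu.$$

Positive constants $c,C$, which may change from line to line, depend only on $f,K,\rho$. The same applies to the constants in $O(\cdot)$ and to the meaning of "near $x^*$". Primed constants may also depend on $\alpha,\theta,\{\gamma_k\}$ and on a bound for $\|x^0-x^*\|$. No constant depends on the $P_k$.

By convexity, $\langle T(x),y-x\rangle\le f(x,y)$. Hence $T$ is strongly monotone with modulus $m\le\ell$, and
$$\langle T(q),q\rangle\ge H(q)+m\|q\|^2\quad\forall q\in K. \tag{2.1}$$

For $x\in K$ we write $r=\|x\|$, $H=H(x)$, $\psi=\psi(x)$, $y=y(x)$ and
$$e=x-y,\qquad p=F(x,y)-e,\qquad d=T(y)-p.$$
An index $k$ refers to $x=x^k$, and an index $+$ to the next iterate. The optimality condition of Step 1 and the Lipschitz condition give
$$\langle p,q-y\rangle\ge0\quad\forall q\in K,\qquad\qquad \|d-e\|\le\ell\|e\|. \tag{2.2}$$

**Lemma 2.1** *The mapping $y(\cdot)$ is $(1+\ell)$-Lipschitz, $y(0)=0$, and*
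$$cr\le\|e\|\le(2+\ell)r,\qquad H(y)=O(r\|y\|),\qquad p=\nu+O(r). \tag{2.3}$$

**Proof.** For two points $x,x'$, (2.2) gives $\langle p-p',y-y'\rangle\le0$. Since $F(x,\cdot)$ is monotone, it follows that $\|y-y'\|\le(1+\ell)\|x-x'\|$. Also $y(0)=0$, because $0$ solves (EP). This proves the upper bound for $\|e\|$ and the estimate for $p$.

By (2.1), and (2.2) with $q=0$,
$$H(y)+m\|y\|^2\le\langle T(y),y\rangle\le\langle d,y\rangle\le(1+\ell)\|e\|\|y\|.$$
Thus $H(y)=O(r\|y\|)$ and $\|y\|\le C\|e\|$, whence $r\le C\|e\|$. $\square$

In an iteration of Algorithm LS at $x=x^k\ne0$, with $z=z^k$ and $g=g^k$, put
$$A=\frac{-f(z,y)}{1-\theta_k},\qquad s=\frac{\gamma_k\theta_kA}{\|g\|},\qquad w=x-s\frac g{\|g\|}.$$
Then $x^+=P_k(w)$.

**Lemma 2.2** *We have $\theta_k\ge\theta/(2+2\ell)$, $A\ge c\alpha\psi$, and*
$$(1-\ell\theta_k)\|e\|^2\le\langle F(z,y),e\rangle\le A\le\langle g,e\rangle,\qquad A=H+O(r^2). \tag{2.4}$$
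*In particular $g\neq0$. Moreover*
$$r_+^2\le\|w\|^2\le r^2-\frac{2-\gamma_k}{\gamma_k}s^2-\frac{2(1-\theta_k)sH}{\|g\|}. \tag{2.5}$$

**Proof.** Taking $q=x$ in (2.2) gives $\langle F(x,y),e\rangle\ge\|e\|^2$, which implies the first inequality in (2.4). The next two express the convexity of $f(z,\cdot)$, since $z-y=(1-\theta_k)e$. Both inner products in (2.4) equal $\langle\nu,e\rangle+O(r^2)=H+O(r^2)$.

These inequalities hold for every trial value $t\in(0,1)$ in place of $\theta_k$. The test in Step 2 reads $(1-t)A\ge\frac\alpha2\|e\|^2$, so it is passed when $t\le1/(2+2\ell)$. This gives the bound for $\theta_k$. The test also gives $A\ge c\alpha r^2$, which together with $A\ge H-Cr^2$ yields $A\ge c\alpha\psi$.

Finally, by (2.1) and (2.4),
$$\langle g,x\rangle=\theta_k\langle g,e\rangle+\langle g,z\rangle\ge\theta_kA+(1-\theta_k)H.$$
Expanding $\|w\|^2$ gives (2.5). $\square$

## 3 Lower Bounds for the Line-Search Algorithm

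To a run of Algorithm LS we attach the positive number
$$\delta:=\begin{cases}1/2&\text{if } P_k=\pi_K\text{ for all }k,\\ \min\{1/2,\ 2-\theta\sup_k\gamma_k\}&\text{otherwise.}\end{cases}$$

Convergence proofs apply quasi-nonexpansiveness at the solution. We apply it at other feasible points, and find that the iterates can move away from a point of small height only slowly.

**Lemma 3.1** *Let $x^k$ be near $0$, let $q\in K$, and put $B=\psi(q)+r_k^2$. Then*
$$\|x^{k+1}-q\|^2-\|x^k-q\|^2\le CB^2/\delta,$$
*and the left-hand side can be positive only if $\psi(x^k)\le CB/\delta$.*

**Proof.** We may assume $x=x^k\ne0$. We have $\|g\|=1+O(r)$, $g/\|g\|=\nu+O(r)$ and, by (2.4), $s=\gamma_k\theta_kH+O(r^2)$. Hence
$$\|w-q\|^2\le\|x-q\|^2+s^2-2sH+CsB. \tag{3.1}$$
We claim that
$$\|x^+-q\|^2\le\|x-q\|^2+s(CB-\delta\psi). \tag{3.2}$$

In the second case of the definition of $\delta$ we have $s\le(2-\delta)H+Cr^2$, and (3.2) follows from (3.1).

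In the first case (3.2) again follows from (3.1) if $s\le H$. So let $s>H$. The projection satisfies
$$\|x^+-q\|^2\le\|w-q\|^2-\operatorname{dist}(w,K)^2.$$
Since $\operatorname{dist}(w,K)\ge-H(w)\ge s-H-Cr^2$, we have $\operatorname{dist}(w,K)^2\ge(s-H)^2-Csr^2$. Using also $s\le2H+Cr^2$, we get
$$s^2-2sH-\operatorname{dist}(w,K)^2\le-H^2+Csr^2\le-\tfrac12sH+Csr^2.$$
This proves (3.2). Both assertions follow from it, because $0\le s\le C\psi$. $\square$

For small $t>0$ let
$$\omega(t):=\min\{\psi(x):x\in K,\ \|x-x^*\|=t\}.$$
The solution is called *sharp* if $H(x)\ge c\|x-x^*\|$ on $K$.

**Theorem 3.1** *Suppose that (A) holds, and fix the parameters of Algorithm LS. Statements (i) and (ii) hold for every choice of $P_k\in\mathcal F(K)$ and all small $t>0$.*

(i) *We have $\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-c'\psi(x^k)^2$, and so $\|x^k-x^*\|^2\le C'/k$. From any point within distance $2t$ of $x^*$, distance $t$ is reached in at most $\lceil C'(t/\omega(t))^2\rceil$ iterations.*

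(ii) *From a point attaining $\omega(t)$, at least $c\delta\,(t/\omega(t))^2$ iterations are needed to reach distance $t/2$.*

(iii) *Consider an estimate $\|x^k-x^*\|\le M\lambda^k\|x^0-x^*\|$, with $\lambda<1$, for all $k$ and all feasible $x^0$ in a neighbourhood of $x^*$. If $x^*$ is sharp, such an estimate holds for every choice of the $P_k$. Otherwise it holds for none.*

**Proof.** (i) By (2.5) the sequence $r_k$ is nonincreasing, so $g^k$ is bounded. The first inequality now follows from Lemma 2.2. As $\psi\ge r^2$, it gives $r_{k+1}^{-2}\ge r_k^{-2}+c'$. While $r_k\ge t$ we have $\psi(x^k)\ge\psi(tx^k/r_k)\ge\omega(t)$, which gives the last assertion.

(ii) Lemma 3.1 with $q=x^0$ gives $\|x^k-x^0\|^2\le Ck\,\omega(t)^2/\delta$. If $r_k\le t/2$, the left-hand side is at least $t^2/4$.

(iii) Sharpness implies the estimate by (i). Conversely, the estimate bounds the halving time uniformly. By (ii), $\omega(t)/t$ is then bounded away from zero for small $t$. Hence $H(x)/\|x\|$ is bounded away from zero for small $x\in K\setminus\{0\}$, and by convexity for all of them. $\square$

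Under (S) the lower bound can be propagated along a whole run.

**Theorem 3.2** *Suppose that (A) and (S) hold. For every choice of $\alpha,\theta,\gamma_k$ and $P_k$ in Algorithm LS the following statements are true.*

(i) *For each $\eta\in(0,\frac12]$ there is $c_\eta>0$, depending only on $f,K,\rho,\eta$, such that if $0<\|x^0-x^*\|\le c_\eta\delta$ and $\|\Pi(x^0-x^*)\|\ge\eta\|x^0-x^*\|$, then*
$$\|x^k-x^*\|\ge c_\eta\min\{\|x^0-x^*\|,\sqrt{\delta/k}\}\quad\forall k\ge1.$$
*If $\rho L\le\eta/4$, the same bound holds for $\|y^k-x^*\|$.*

(ii) *From any starting point, either the run stops, or it converges Q-linearly with $\|\Pi(x^k-x^*)\|/\|x^k-x^*\|\to0$, or*
$$c\delta\le\liminf_{k\to\infty}k\|x^k-x^*\|^2\le\limsup_{k\to\infty}k\|x^k-x^*\|^2<\infty.$$

**Proof.** (i) In this part constants may depend on $\eta$, and $c_\eta$ is taken small with respect to them. Put $u_k=\Pi x^k$. Call an index $j$ *good* if $\|u_j\|\ge\eta r_j>0$.

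Let $j$ be good. Set $t=r_j$, $\bar u=t^2u_j/\|u_j\|^2$ and $q=\pi_K(\bar u)$. Then $\|\bar u\|\le t/\eta$. By (S), $q=\bar u+O(t^2)$ and $\psi(q)=O(t^2)$. Define
$$D_k:=\|q\|^2-\|x^k-q\|^2=2\langle x^k,q\rangle-r_k^2.$$
We have $D_j=t^2+O(t^3)\ge\frac34t^2$, while $D_k\to0$ by Theorem 3.1. Let $j'\ge j$ be the first index with $D_{j'+1}<t^2/2$. For $j\le k\le j'$,
$$\frac{2t}\eta\|u_k\|\ge2\langle x^k,\bar u\rangle\ge\frac{t^2}2+r_k^2-Ct^3\ge\frac{t^2}4+r_k^2\ge tr_k.$$
Therefore
$$r_k\ge\eta t/8,\qquad\|u_k\|\ge\eta r_k/2\qquad(j\le k\le j'). \tag{3.3}$$

By Lemma 3.1, from index $j$ on, $D_k$ drops by at most $Ct^4/\delta$ in one step. Hence $j'+1-j\ge c\delta/t^2$. This quantity exceeds $2$ since $t\le c_\eta\delta$, so after changing $c$,
$$j'-j\ge c\delta/t^2. \tag{3.4}$$
Moreover $D_{j'+1}<D_{j'}$, so the same lemma gives $\psi(x^{j'})\le Ct^2/\delta$. By (S) and (3.3),
$$\operatorname{dist}(x^{j'},U)\le Cc_\eta t\le r_{j'}/2.$$
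Thus $j'$ is good.

Starting from $j_0=0$ we obtain good indices $j_{i+1}=j_i'$. For $k\le j_1$, (3.3) gives $r_k\ge\eta r_0/8$. For $j_i\le k\le j_{i+1}$ with $i\ge1$, put $t=r_{j_{i-1}}$. Then $k\ge c\delta/t^2$ by (3.4), and $r_k\ge(\eta/8)^2t$ by (3.3). This proves the bound for $r_k$.

Now let $\ell\le\eta/4$, $x=x^k$ and $\tau=u_k/\|u_k\|$. Since $\nu\perp\tau$, (3.3) gives
$$\langle p,\tau\rangle\le\ell(r+\|y\|)-\eta r/2+\|y\|\le-\eta r/4+2\|y\|.$$
Apply (2.2) to $q=\pi_K(\lambda\tau)=\lambda\tau+O(\lambda^2)$ with small $\lambda>0$. As $\langle p,y\rangle\ge-Cr\|y\|$, we obtain
$$\lambda(\eta r/4-2\|y\|)\le C\lambda^2+Cr\|y\|.$$
The choice $\lambda=\eta r/(8C)$ yields $\|y\|\ge cr$, as required.

(ii) Suppose that the run does not stop. If $\|u_k\|\ge r_k/2$ infinitely often, apply (i) with $\eta=\frac12$ from a late such index. Together with Theorem 3.1(i), this gives the last alternative.

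Otherwise (S) gives $\psi(x^k)\ge cr_k$ for large $k$, and the convergence is Q-linear by Theorem 3.1(i). The conclusion of (i) then fails for every tail of the run and every $\eta$. Hence $\|u_k\|/r_k\to0$. $\square$

## 4 A Reflection Algorithm

**4.1. Description of the Algorithm.** Step 1 supplies the vector $p^k=\rho F(x^k,y^k)+y^k-x^k$. By (2.2), $K$ lies in the half-space $\{q:\langle p^k,q-y^k\rangle\ge0\}$. Let
$$R_k(w):=w+2\,\frac{\max\{0,\langle p^k,y^k-w\rangle\}}{\|p^k\|^2}\,p^k$$
be the reflection into this half-space, with $R_k(w)=w$ if $p^k=0$. It is nonexpansive and fixes $K$. Therefore
$$P_k:=\pi_K\circ R_k\in\mathcal F(K). \tag{4.1}$$

The half-space is that of the subgradient extragradient method of Censor, Gibali and Reich [2], and compositions of the form (4.1) are noted in [1]. Reflection methods go back to Motzkin and Schoenberg [7]. For two subspaces meeting at a small angle, the gain from over-relaxing both projections was determined by Fält and Giselsson [3].

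The mechanism here is as follows. By (2.4), the step length is $\gamma_k\theta_kH+O(r^2)$. The projection removes the height of the iterate and so shortens the following steps, whereas the reflection nearly preserves it. We first study the limit of Algorithm LS with (4.1) as $\theta_k\to1$ and $\gamma_k\to2$.

**ALGORITHM R.**

**Data:** $x^0\in K$ and $0<\rho\le1/(2L)$.

**Step 1:** Compute $y^k=y(x^k)$. Stop if $y^k=x^k$.

**Step 2:** With $g^k=T(y^k)$, set
$$w^k=x^k-2\frac{\langle g^k,x^k-y^k\rangle}{\|g^k\|^2}g^k,\qquad \hat x^k=R_k(w^k),\qquad x^{k+1}=\pi_K(\hat x^k).$$

Consider one step at $x\ne0$. By (2.2), $\langle g,e\rangle\ge\langle d,e\rangle\ge\frac12\|e\|^2$, so $g\neq0$. Put
$$a=g/\|g\|,\qquad h=\langle a,e\rangle>0,\qquad e'=e-ha.$$
Then $w=x-2ha$, and by (2.1)
$$r_+^2\le\|\hat x\|^2\le\|w\|^2=r^2-4h\langle a,y\rangle\le r^2-4mh\|y\|^2/\|g\|. \tag{4.2}$$

For $x$ near $0$ we have $a=\nu+O(\|y\|)$ and $h=H+O(r^2)$. Since $p=g-d$, we can write
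$$\frac p{\|p\|}=\kappa a-\zeta,\qquad \zeta:=\frac{d-\langle a,d\rangle a}{\|p\|},\qquad\kappa:=\sqrt{1-\|\zeta\|^2}. \tag{4.3}$$
Here $\zeta\perp a$, $\zeta=O(r)$ and $\langle\nu,\zeta\rangle=O(r\|\zeta\|)$.

**Lemma 4.1** *For $x\in K\setminus\{0\}$ near $0$, a step of Algorithm R satisfies*
$$\hat x-x=2\langle\zeta,e\rangle\nu-2h\zeta+O(r^2\|\zeta\|),\qquad\|\hat x-x\|\le6r\|\zeta\|, \tag{4.4}$$
$$H(\hat x)\ge H+(1-\ell^2)\|e'\|^2-\ell^2H^2-Cr^3. \tag{4.5}$$
*If (I) holds, then for every $v$ with $\|v\|\le r$,*
$$H(\pi_K(v))\ge H(v)-Cr\|v-x\|. \tag{4.6}$$

**Proof.** By (2.2) and $\|e\|^2=\|e'\|^2+h^2$,
$$2\|p\|\langle\zeta,e\rangle=2\langle d,e'\rangle\ge2\|e'\|^2-2\ell\|e\|\|e'\|\ge(1-\ell^2)\|e'\|^2-\ell^2h^2. \tag{4.7}$$
Hence
$$\langle p,y-w\rangle/\|p\|=\kappa h+\langle\zeta,e\rangle\ge\kappa h-Ch^2>0.$$
So the reflection is active, and
$$\hat x-x=-2ha+2(\kappa h+\langle\zeta,e\rangle)(\kappa a-\zeta)=2\langle\zeta,e\rangle a-2h\zeta+O(r\|\zeta\|^2).$$
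The main term has norm at most $2\|\zeta\|\|e\|\le5r\|\zeta\|$. This proves (4.4). Taking its inner product with $\nu$ and using (4.7) gives (4.5).

For (4.6), let $v'=\pi_K(v)$. Since $t_0\nu\in K$, we have $\langle v-v',t_0\nu-v'\rangle\le0$. Thus
$$t_0(H(v)-H(v'))\le\|v-v'\|\|v'\|\le\|v-x\|\,r.\qquad\square$$

The next lemma compares the two algorithms.

**Lemma 4.2** *Let $\ell\le\frac12$, $\gamma_k=\gamma$, $\alpha\le1-\theta$ and $\delta=2-\gamma\theta\le\frac12$. Then $\theta_k=\theta$ and $A\ge c\psi$ in Algorithm LS. At a point $x$ near $0$, the vectors $w$ of Algorithms LS and R differ by $O(\delta\psi)$.*

**Proof.** For the trial value $\theta$, (2.4) gives $A\ge\frac12\|e\|^2$. So this value is accepted, and $A\ge H-Cr^2$ yields $A\ge c\psi$.

Since $1-\theta\le\delta/2$, we have $z-y=O(\delta r)$. Hence $T(z)=T(y)+O(\delta r)$ and, by (2.4), $A=\langle T(y),e\rangle+O(\delta r^2)$. It remains to insert these into $w=x-(2-\delta)A\,T(z)/\|T(z)\|^2$ and use $A=O(\psi)$. $\square$

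**4.2. Rates of Convergence.** We first show that (4.1) attains the factor $\delta$ of Theorem 3.2(ii).

**Theorem 4.1** *Suppose that (A) and (I) hold and $\rho L\le\frac12$. There are $C,\delta_0>0$, depending only on $f,K,\rho$, with the following property. If $\gamma_k=\gamma$, $\alpha\le1-\theta$ and $2-\gamma\theta\le\delta_0$, then Algorithm LS with the mappings (4.1) satisfies, from every starting point,*
$$\limsup_{k\to\infty}k\|x^k-x^*\|^2\le C(2-\gamma\theta).$$

**Proof.** Put $\delta=2-\gamma\theta$ and assume that the run does not stop. By Theorem 3.1, $r_k\le\delta$ from some index $k_1$ on. For such an iterate, Lemma 4.2 and (2.5) give $x^+=\pi_K(v)$ with $v=\hat x+O(\delta\psi)$ and $\|v\|\le r$. By Lemma 4.1,
$$H_+\ge H+(1-\ell^2)\|e\|^2-H^2-C\delta\psi-Cr^3.$$
Since $\|e\|\ge cr$ and $H\le r\le\delta\le\delta_0$, for small $\delta_0$ this yields
$$H_+\ge(1-C\delta)H+cr^2,\qquad C\delta<1.$$
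As $r_k$ is nonincreasing, it follows that
$$H_k\ge cr_k^2\sum_{i=0}^{k-k_1-1}(1-C\delta)^i.$$
Thus $H_k\ge cr_k^2/\delta$ for large $k$.

Lemma 4.2 gives $s\ge cH$, and $\delta\le(2-\gamma)+2(1-\theta)$. So (2.5) implies
$$r_{k+1}^2\le r_k^2-c\delta H_k^2\le r_k^2-cr_k^4/\delta.$$
Hence $r_{k+1}^{-2}\ge r_k^{-2}+c/\delta$ for large $k$. $\square$

In the limit $\delta=0$ the rate changes its nature.

**Theorem 4.2** *Suppose that (A) holds. Then $y^k\to x^*$ in Algorithm R from every starting point. If (I) also holds, there is $\rho_0>0$ such that, for each $\rho\le\rho_0$ and all $x^0\in K$ near $x^*$,*
$$\|y^k-x^*\|\le Cr_0\exp(-cr_0k),\qquad \|x^k-x^*\|\ge cr_0\qquad\forall k\ge0,$$
*where $r_0=\|x^0-x^*\|$. The neighbourhood and the constants depend only on $f,K,\rho$.*

**Proof.** By (4.2) the iterates are bounded, and since $h\|g\|\ge\frac12\|e\|^2$, the series $\sum\|e^k\|^2\|y^k\|^2$ converges. As $\|y^k\|\le C\|e^k\|$, we get $y^k\to0$.

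Now assume (I) and $x^0\neq0$. Let $Q$ be the orthogonal projector onto $\nu^\perp$. The set $K$ contains the convex hull of $0$ and a ball around $t_0\nu$. So there is $\beta\in(0,\frac16]$, independent of $\rho$, such that every sufficiently small $v$ with $H(v)>0$ and $\|Qv\|\le3\beta\|v\|$ lies in $K$. Choose $\rho_0$ so that, for $\rho\le\rho_0$,
$$\ell^2/m=\rho L^2/\mu\le\min\{\beta^2/2,\ 10^{-4}\}. \tag{4.8}$$
Then also $m\le\ell\le10^{-4}$. By (4.2), all iterates stay near $0$. We divide the run into two stages.

*Stage 1: the iterates turn towards $\nu$.* Put $\chi=H/r\in[0,1]$. By (4.4), $x^+-x=O(r^2)$, so $x^+\ne0$. From (4.2), (4.5) and (4.6),
$$r_+^2\le r^2-4mH\|y\|^2+Cr^4,\qquad H_+\ge H+(1-\ell^2)\|e'\|^2-\ell^2H^2-Cr^3.$$
Using $1/r_+\ge1/r+(r^2-r_+^2)/(2r^3)$, we deduce
$$r(\chi_+-\chi)\ge(1-\ell^2)\|e'\|^2+\chi^2(2m\|y\|^2-\ell^2r^2)-Cr^3.$$

Suppose that $\|Qx\|\ge\beta r$. Since $\|Qx\|\le\|y\|+\|e'\|+Cr^2$, (4.8) gives
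$$2m\|y\|^2+2m\|e'\|^2\ge2\ell^2r^2-Cr^3.$$
Consequently
$$r(\chi_+-\chi)\ge(1-\ell^2-2m)\|e'\|^2+\ell^2H^2-Cr^3\ge\ell^2\|e\|^2-Cr^3.$$
By (2.3) we conclude that
$$\chi_+\ge\chi+cr\quad\text{whenever }\|Qx\|\ge\beta r. \tag{4.9}$$

Let $j$ be the first index with $\|Qx^j\|<\beta r_j$, or $j=\infty$ if there is none. By (4.9), $\sum_{k<j}r_k\le C$. Since $r_{k+1}\ge(1-Cr_k)r_k$, it follows that
$$r_k\ge cr_0\quad(k\le j),\qquad j\le C/r_0. \tag{4.10}$$

The ratio $\|Qx\|/r=\sqrt{1-\chi^2}$ changes by $O(r)$ in one step, and by (4.9) it decreases whenever it is at least $\beta$. Hence it is at most $2\beta$ for all $k\ge j$. For these $k$ we have $H\ge\frac34r$ and $h\ge\frac12r$. Also $\hat x=x+O(r^2)$ lies in $K$ by the choice of $\beta$, so that $x^+=\hat x$.

*Stage 2: contraction for $k\ge j$.* Define
$$V:=Q(x-F(x,0)),\qquad E:=(\|\zeta\|^2+\|y\|^2)^{1/2}.$$
By (2.2), $\langle p,y\rangle\le0$. Then (4.3) and (2.1) give
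$$\langle\zeta,y\rangle\ge\kappa\langle a,y\rangle\ge\tfrac m2\|y\|^2. \tag{4.11}$$
From the definition of $d$,
$$Qd=V-Qy+Q(T(y)-\nu)+Q(F(x,0)-F(x,y)).$$
Here $Qd=\zeta+O(rE)$ by (4.3), and $Qy=y+O(r\|y\|)$ by (2.3). Each of the last two terms has norm at most $\ell\|y\|$. Since (4.11) implies $E\le\|\zeta+y\|\le\sqrt2E$, we obtain
$$\|V-\zeta-y\|\le3\ell E,\qquad \tfrac12E\le\|V\|\le2E. \tag{4.12}$$

By (4.4) and the Lipschitz condition,
$$\|V_+-V+2h\zeta\|\le7\ell r\|\zeta\|\le14\ell h\|\zeta\|.$$
Together with (4.11) and (4.12), this gives
$$\|V_+\|^2-\|V\|^2\le-4h\Big(\|\zeta\|^2+\frac m2\|y\|^2-17\ell E\|\zeta\|\Big)+Cr^2\|\zeta\|^2.$$
By (4.8), $17\ell E\|\zeta\|\le\frac14\|\zeta\|^2+\frac m4E^2$. Therefore
$$\|V\|^2-\|V_+\|^2\ge\tfrac r2\,(2\|\zeta\|^2+mE^2).$$
If $E>0$, we divide by $\|V\|+\|V_+\|\le4E$ and find
$$\|V\|-\|V_+\|\ge\max\Big\{\frac{mr}{16}\|V\|,\ \frac{\sqrt m}4\,r\|\zeta\|\Big\}. \tag{4.13}$$
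If $E=0$, then $x^+=x$ and (4.13) is trivial.

It remains to keep $r$ away from zero. Since $\langle\zeta,d\rangle\ge0$, (2.2) gives $\langle\zeta,e\rangle\ge-\ell\|e\|\|\zeta\|$. By (4.4) and (4.8),
$$H_+-H\ge-6\ell r\|\zeta\|\ge-\frac{\sqrt m}4\,r\|\zeta\|.$$
In view of (4.13), the quantity $H-\|V\|$ is nondecreasing for $k\ge j$. At the index $j$ we have $\|V_j\|\le(\beta+\ell)r_j\le r_j/4$. Hence
$$r_k\ge H_k\ge H_j-\|V_j\|\ge r_j/2\ge cr_0\qquad(k\ge j).$$

Now (4.12) and (4.13) give
$$\|y^k\|\le2\|V_k\|\le r_0\exp(-cr_0(k-j))\qquad(k\ge j).$$
For $k<j$ we have $\|y^k\|\le2r_0$. Since $r_0j\le C$ by (4.10), the theorem follows. $\square$

**Remark 4.1** *In this situation $\|x^k-y^k\|$ does not tend to zero, so it cannot serve as a stopping test. One can use $\|y(y^k)-y^k\|$, which by (2.3) is comparable to $\|y^k-x^*\|$.*

## 5 Comparison of the Two Choices

Algorithm R lies on the boundary of the parameter range of [8]. The separation it reveals already occurs inside that range. For a run of Algorithm LS, let $N(\epsilon)$ be the first $k$ for which $x^k$ or $y^k$ is within distance $\epsilon$ of $x^*$.

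**Theorem 5.1** *Suppose that (A), (S) and (I) hold, and fix a sufficiently small $\rho$. Let $x^0\in K\setminus\{x^*\}$ be near $x^*$, with $\|\Pi(x^0-x^*)\|\ge\frac12\|x^0-x^*\|$. Then the following hold for all sufficiently small $\epsilon>0$.*

(i) *If $P_k=\pi_K$ for all $k$, then $N(\epsilon)\ge c\,\epsilon^{-2}$ for all admissible $\alpha,\theta,\gamma_k$, even if they depend on $\epsilon$.*

(ii) *There are $M,C_0$, depending only on $f,K,\rho,x^0$, such that $N(\epsilon)\le C_0\log(1/\epsilon)$ whenever $P_k=\pi_K\circ R_k$, $\gamma_k=\gamma$, $\alpha\le1-\theta$ and $2-\gamma\theta\le\epsilon^M$.*

**Proof.** Part (i) is Theorem 3.2(i) with $\eta=\delta=\frac12$.

For (ii), both algorithms map $K\cap\{\|x\|\le r_0\}$ into itself. On this set $y$, $p$ and $T(y)$ are Lipschitz functions of $x$, and the last two are bounded away from zero. So the iteration mapping of Algorithm R has a Lipschitz constant $\Lambda\ge2$. By Lemma 4.2, the iteration mapping of Algorithm LS differs from it by at most $C(2-\gamma\theta)$. After $k$ steps, the points $y^k$ of the two algorithms therefore differ by at most $C\Lambda^k\epsilon^M$.

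By Theorem 4.2, Algorithm R has $\|y^k\|\le\epsilon/2$ for some $k\le C_0\log(1/\epsilon)$. With $M=C_0\log\Lambda+2$ the difference at this index is at most $C\epsilon^2\le\epsilon/2$. $\square$

**Remark 5.1** *Hypothesis (I) cannot simply be dropped. If $K$ is an affine subspace, then (S) holds and $\pi_K$ is the only member of $\mathcal F(K)$ (see [1]). The lower bound in (i) then applies to every choice of the mappings.*

## References

[1] Bauschke H. H., Wang C., Wang X., and Xu J., *On the finite convergence of a projected cutter method*, J. of Optimization Theory and Applications, Vol. 165 (2015) 901-916.

[2] Censor Y., Gibali A., and Reich S., *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. of Optimization Theory and Applications, Vol. 148 (2011) 318-335.

[3] Fält M., and Giselsson P., *Optimal convergence rates for generalized alternating projections*, Proceedings of the 56th IEEE Conference on Decision and Control (2017).

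[4] Iusem A. N., and Svaiter B. F., *A variant of Korpelevich's method for variational inequalities with a new search strategy*, Optimization, Vol. 42 (1997) 309-321.

[5] Konnov I. V., *A combined relaxation method for variational inequalities with nonlinear constraints*, Mathematical Programming, Vol. 80 (1998) 239-252.

[6] Konnov I. V., "Combined Relaxation Methods for Variational Inequalities", Springer-Verlag, Berlin (2001).

[7] Motzkin T. S., and Schoenberg I. J., *The relaxation method for linear inequalities*, Canadian J. of Mathematics, Vol. 6 (1954) 393-404.

[8] Quoc T. D., and Muu L. D., *Implementable quadratic regularization methods for solving pseudomonotone equilibrium problems*, East-West J. of Mathematics, Vol. 6 (2004) 101-123.

[9] Solodov M. V., and Svaiter B. F., *A new projection method for variational inequality problems*, SIAM J. on Control and Optimization, Vol. 37 (1999) 765-776.

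[10] Tseng P., *On linear convergence of iterative methods for the variational inequality problem*, J. of Computational and Applied Mathematics, Vol. 60 (1995) 237-252.
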